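# The Computational Price of Graph Dynamics in Tensor Completion with a Temporal Core: Matching Algorithmic and Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the speed at which side-information graphs change affects the sample complexity of tensor completion. The tensor is a Fourier t-product $\mathcal W*\mathcal S*\mathcal H^\top$ over $T$ periods. Each time slice of a feature tensor lies in a known smooth subspace of the current graph, and the core $\mathcal S$ is free. Let $d_1,d_2$ be the total smooth dimensions of the two graphs, and let $s$ be the larger of their integrated autocorrelation times. For **every** pair of dynamic graphs, in the tubal-rank-one model with truncated Gaussian factors and binary ratings, we determine two thresholds for the noise-normalized sample size, up to polylogarithmic factors. Completion becomes statistically possible at $d_1+d_2$. A polynomial-time algorithm succeeds at
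$$d_1+d_2+\sqrt{d_1d_2T/s},$$
and all estimators of polylogarithmic degree fail below this level. Thus $K$ nearly orthogonal graph layers of equal dimension cost nothing statistically, but cost such estimators a factor $\sqrt K$. We also give a worst-case algorithm for any tubal rank and any core memory, for factors bounded in spectral norm. For one family of graphs that change every period, the noisy 3-XOR hypothesis extends the lower bound to all polynomial-time algorithms.

## 1. Introduction

Low-tubal-rank tensor completion (TC) recovers a user–item–time array from a few of its entries. Similarity graphs on users and items can reduce the number of entries needed, and in temporal data these graphs change. Wang et al. (2023) proposed a framework for this setting. They group the snapshots into the layers of a hierarchical multigraph, call the width of a layer the *similarity scale*, and ask the feature tensors to be smooth on each layer.

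In their experiments, recovery gets worse as the graphs change faster. Their theory does not quantify this effect. It gives a sufficient sample size of order $\alpha^2rmT\log((m+n)T)$ for an $m\times n\times T$ tensor of tubal rank $r$. The graphs enter through a factor $\alpha$ that is examined by simulation, and there is no lower bound. Three questions remain:

- Does a rapidly changing graph carry less information than a static one?
- Is that information harder to use efficiently?
- Which property of an arbitrary graph sequence determines the cost?

We answer them for tensors of the t-SVD form $\mathcal W*\mathcal S*\mathcal H^\top$, with graph-smooth features and a core supported on $\ell$ time lags. The two-factor form of Wang et al. is the case $\ell=1$, and a free core is the case $\ell=T$. Throughout, the transform is the discrete Fourier transform, and smoothness means exact membership in a subspace supplied by each snapshot. Sample sizes below are normalized by the second moment of an observation and omit polylogarithmic factors.

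The contributions are as follows.

1. We define an intrinsic similarity scale for an arbitrary dynamic graph. It requires no choice of windows.
2. For a free core, in a rank-one Gaussian model with binary ratings, we prove matching polynomial-time and low-degree bounds at $d_1+d_2+\sqrt{d_1d_2T/s}$ for every pair of dynamic graphs (Theorem 3). The statistical threshold is $d_1+d_2$, whatever the dynamics (Theorem 2).
3. We give a polynomial-time algorithm for every rank and every core memory. It needs spectral-norm bounds on the factors, but no condition number and no randomness in the graphs (Theorem 1). For nearly orthogonal layers of width $s_0$ and dimension $k$, it meets the lower bounds of the Gaussian model at $kT\sqrt{1+\ell/s_0}$ (Corollary 1). So there is no gap at $\ell=1$, and a gap opens once the core's memory exceeds the similarity scale.
4. For one family of graphs that change every period, the exponent of $T$ is optimal among all polynomial-time algorithms, assuming noisy 3-XOR is hard (Theorem 4).

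Sections 2 and 3 give the notation and the model. Section 4 presents the algorithm, Section 5 the thresholds, and Section 6 examples. Section 7 concludes. Proofs are in the supplementary material that follows it.

### 1.1. Relevant Literature

#### 1.1.1. Low-rank Tensor Completion

Without side information, convex programming completes incoherent low-tubal-rank tensors at nearly their number of degrees of freedom (Zhang and Aeron 2017). For CP and Tucker rank, known efficient methods need about $n^{3/2}$ entries of an $n\times n\times n$ tensor (Barak and Moitra 2016, Montanari and Sun 2018, Xia and Yuan 2019). Evidence for this kind of barrier comes from reductions (Zhang and Xia 2018, Foster and Risteski 2019) and from low-degree bounds for tensor PCA (Kunisky et al. 2024, Fu and Sohn 2026). Our lower bound starts from the cumulant method of Schramm and Wein (2022).

#### 1.1.2. Completion with Graph or Subspace Information

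For static graphs, Rao et al. (2015) proved consistency of Laplacian regularization, and Koltchinskii and Rangel (2013) obtained minimax bounds for smooth low-rank kernels. Yang and Ma (2026) and Li and Ng (2026) show that a fixed approximate subspace reduces the sample complexity of matrix and Tucker completion.

Here the subspaces vary in time while the rank is low in frequency, so the problem does not split into matrix problems. To our knowledge, no earlier work locates a computational threshold in terms of graph dynamics. Our formula interpolates between the gap-free tubal regime and the $n^{3/2}$ regime.

## 2. Notations and Preliminaries

### 2.1. Notations

Tensors are real, time is indexed by $\mathbb Z_T$, and $\mathcal A^{(t)}$ is a frontal slice. Put $M=mnT$. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. We write $\operatorname{avg}$ for the average over frequencies $\omega\in\mathbb Z_T$.

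### 2.2. The t-Product

Following Kilmer and Martin (2011),
$$(\mathcal A*\mathcal B)^{(t)}=\sum_u\mathcal A^{(u)}\mathcal B^{(t-u)},\qquad (\mathcal A^\top)^{(t)}=(\mathcal A^{(-t)})^\top .$$
On the Fourier slices $\mathcal A_\omega=\sum_te^{-2\pi i\omega t/T}\mathcal A^{(t)}$, these become the matrix product and the adjoint. We use
$$\|\mathcal A\|_F^2=\operatorname{avg}\|\mathcal A_\omega\|_F^2,\qquad \|\mathcal A\|=\max_\omega\|\mathcal A_\omega\|,\qquad [\mathcal A]=\max_\omega\|\mathcal A_\omega\|_F .$$
The matrix $A$ stacks the frontal slices of $\mathcal A$ vertically. In this way any matrix with $mT$ rows is a tensor, and we write $A_\omega$ and $[A]$ accordingly. The block circulant matrix $\mathbf A$ has blocks $\mathcal A^{(t-u)}$. Then $\mathbf AV$ is the stacking of $\mathcal A*\mathcal V$, $\|\mathbf A\|=\|\mathcal A\|$, and
$$\operatorname{tr}(U^\top\mathbf AV)=\langle\mathcal A,\mathcal U*\mathcal V^\top\rangle. \tag{1}$$
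A *slice-wise projector* is an orthogonal projector $\Gamma=\operatorname{diag}(\Gamma_t)_{t\in\mathbb Z_T}$. Each of its columns is supported at one time, so $[\Gamma]^2=\|\Gamma\|_F^2=\operatorname{rank}\Gamma$.

### 2.3. Problem Formulation

Given $\mathcal X\in\mathbb R^{m\times n\times T}$, we observe $N$ i.i.d. pairs $(a_l,y_l)$. The position $a_l$ is uniform, and
$$\mathbb E[y_l\mid a_l]=\sqrt M\,\mathcal X_{a_l},\qquad \mathbb E[y_l^2\mid a_l]\le\nu^2, \tag{2}$$
where $\nu\ge1$ is known. The loss $\|\check{\mathcal X}-\mathcal X\|_F^2$ is the per-entry squared error for $\sqrt M\mathcal X$.

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_N$. The coefficients may depend arbitrarily on the graphs and the sampled positions. Polylogarithmic degree is a standard proxy for efficient computation, although a low-degree bound does not by itself exclude all efficient algorithms.

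## 3. Tensor Completion with Dynamic Graph Information

### 3.1. Dynamic Graphs and Their Similarity Scale

Index the row graph by $i=1$ and the column graph by $i=2$. Snapshot $t$ supplies a known nonzero subspace $\mathbb S_{i,t}$ of smooth vectors. It may be the kernel of the Laplacian, a span of low Laplacian eigenvectors, or the mean-zero part of either. We make no other assumption on these subspaces.

Let $\Pi_{i,t}$ project onto $\mathbb S_{i,t}$, and put
$$\Pi_i=\operatorname{diag}(\Pi_{i,t})_t,\qquad d_i=\operatorname{rank}\Pi_i\ge T,\qquad d=d_1+d_2 .$$

**Definition 1 (intrinsic similarity scale).** The autocorrelation and the similarity scale of graph $i$ are
$$\rho_i(\Delta)=\frac1{d_i}\sum_t\operatorname{tr}(\Pi_{i,t}\Pi_{i,t+\Delta})\in[0,1],\qquad s_i=\sum_{\Delta\in\mathbb Z_T}\rho_i(\Delta)\in[1,T].$$
We write $s=\max(s_1,s_2)$.

A static graph has $s_i=T$. A graph is *layered with width $s_0$* if it is constant on each of $K=T/s_0$ consecutive intervals of length $s_0$. If the smooth spaces of different layers are orthogonal, then $s_i=s_0$.

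We also need the sliding-window dimension
$$d_i(\ell)=\sum_t\dim(\mathbb S_{i,t}+\dots+\mathbb S_{i,t+\ell-1}).$$

### 3.2. Graph-Smooth Features with a Temporal Core

**Definition 2 (worst-case model).** The class $\mathbb M(r,\ell)$ consists of the tensors $\mathcal W*\mathcal S*\mathcal H^\top$ with $\mathcal S\in\mathbb R^{r\times r\times T}$ such that
$$\Pi_1W=W,\qquad\Pi_2H=H,\qquad \|\mathcal W\|,\|\mathcal S\|,\|\mathcal H\|\le1,$$
and $\mathcal S^{(\tau)}=0$ for $\tau\notin\{0,\dots,\ell-1\}$.

For Laplacian kernels, $\Pi_1W=W$ says that the pairwise-distance penalty of Wang et al., with windows of width one, vanishes. They also express their penalty through $\mathcal W*\mathcal W^\top$. Under the full-length Fourier transform the two expressions can differ for a changing graph, since only the second is invariant under time shifts of $\mathcal W$. We use the pairwise-distance meaning.

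The core plays the role of the interaction matrix in feature-based completion, and it lets features act with unknown delays. It can be absorbed into a factor if $\ell=1$ or if either graph is static. In general it cannot.

**Definition 3 (Gaussian model).** Let $r=1$. Draw independently
$$W\sim N(0,\Pi_1/d_1),\qquad H\sim N(0,\Pi_2/d_2),\qquad \mathcal S^{(\tau)}\sim N(0,1/\ell)\quad(0\le\tau<\ell),$$
so that $\mathcal X=\mathcal W*\mathcal S*\mathcal H^\top$ has $\mathbb E\|\mathcal X\|_F^2=1$. Let $\mu=M\max_a\mathbb E\mathcal X_a^2$. Fix $\kappa^2\ge C_0\log(2M)$, where $C_0$ is a large absolute constant, and fix $\nu\ge6\kappa^3\sqrt\mu$. Condition on
$$\Omega=\{\|\mathcal W\|,\|\mathcal S\|,\|\mathcal H\|\le\kappa,\ \ \sqrt M\|\mathcal X\|_\infty\le\nu/2\}.$$
The observations are binary ratings $y_l\in\{\pm\nu\}$ satisfying (2).

The event $\Omega$ has probability at least $1-e^{-\kappa^2/8}$, and on it $\mathcal X/\kappa^3\in\mathbb M(1,\ell)$. For equal-sized communities $\mu=1$, so $\kappa$ and $\nu$ can both be polylogarithmic.

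## 4. Optimization Algorithm

### 4.1. Filtering and Regression

The algorithm first learns a filter of small trace that nearly preserves $\mathcal X$. It then solves one convex regression problem. Every step uses fresh observations.

An observation gives an unbiased estimate $\mathcal Z$ of $\mathcal X$, equal to $\sqrt My_l$ at $a_l$ and zero elsewhere. We average symmetric matrices by the robust mean of Catoni (2012) and Minsker (2018):
$$\operatorname{rm}_\theta(Q_1,\dots,Q_{N_1})=\frac1{N_1\theta}\sum_l\psi(\theta Q_l),\qquad\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
A rectangular matrix $F$ is averaged through its dilation $\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$.

**Gram sub-problem.** For slice-wise projectors $\Pi,\Gamma$, we estimate $\Pi\mathbf X\Gamma\mathbf X^\top\Pi$. The estimate $\check Q$ is the robust mean of independent symmetrized copies of $\Pi\mathbf Y\Gamma\mathbf Y'^\top\Pi$, where $\mathcal Y,\mathcal Y'$ are means of $\mathcal Z$ over disjoint batches. This adapts the Gram estimates of Montanari and Sun (2018) and Xia and Yuan (2019).

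**Filter sub-problem.** Over matrices $V$ with any number of columns, solve
$$\max\ \operatorname{tr}(V^\top\check QV)\quad\text{s.t.}\quad\Pi_1V=V,\quad\|\mathcal V\|\le1,\quad[V]^2\le r. \tag{3}$$
This imposes a Fantope-type constraint (Vu et al. 2013) at each frequency.

**Regression sub-problem.** Given a filter $\mathcal R$, define a linear map $\mathcal T$ by $\langle\mathcal T(\Lambda),\mathcal A\rangle=\langle\Lambda,\mathbf R\mathbf A\Pi_2\rangle$ for all $\mathcal A$. With $\check F$ the robust mean of $\mathbf R\mathbf Z\Pi_2$, solve
$$\min_{\|\Lambda\|_*\le\varrho}\ \|\mathcal T(\Lambda)\|_F^2-2\langle\Lambda,\check F\rangle. \tag{4}$$
This combines the lifting of Ahmed et al. (2014) with the known-design loss of Koltchinskii et al. (2011).

> **Algorithm 1** (accuracy $\epsilon$; tuning parameters as in Lemmas 2–4)
>
> 1. Let $\Gamma_t$ project onto $\mathbb S_{2,t}+\dots+\mathbb S_{2,t+\ell-1}$. Set $\mathcal E=\mathcal I$, the identity tensor.
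> 2. Repeat $\lceil1/\epsilon\rceil$ times: solve the Gram sub-problem for $\mathcal E*\mathcal X$ with $(\Pi_1,\Gamma)$, solve (3), and set $\mathcal E\leftarrow\mathcal E-\mathcal E*\mathcal V*\mathcal V^\top*\mathcal E$.
> 3. Solve (4) with $\mathcal R=\mathcal I-\mathcal E$ and $\varrho=r$. Return $\check{\mathcal X}=\mathcal T(\Lambda)$.

If $d_2d_1(\ell)<d_1d_2(\ell)$, we run it on $\mathcal X^\top$, with the windows pointing backward.

### 4.2. Computational Complexity

Each $V_\omega V_\omega^*$ is linear in $VV^\top$, so (3) is a semidefinite program. Problem (4) is convex. The running time is polynomial in $M$, $N$ and $1/\epsilon$. We treat the programs as solved exactly, since inverse-polynomial optimization errors change only the constants.

### 4.3. Algorithmic Guarantee

**Theorem 1.** *Take any two dynamic graphs, any $\mathcal X\in\mathbb M(r,\ell)$, observations (2) with $\nu^2\ge r$, and $\epsilon\in(0,1/2)$. If*
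$$N\ge C\nu^2\epsilon^{-5}\log(M/\epsilon)\Big(d+rT+\sqrt{\min\{d_1d_2(\ell),\,d_2d_1(\ell)\}}\Big),$$
*then Algorithm 1 achieves $\|\check{\mathcal X}-\mathcal X\|_F^2\le3\epsilon r$ with probability at least $1-\epsilon$.*

Here $r$ is the largest possible value of $\|\mathcal X\|_F^2$.

## 5. Theoretical Analysis

### 5.1. The Statistical Threshold

Without a limit on computation, the similarity scale plays no role.

**Theorem 2.** *Take any two dynamic graphs, any $\ell$, and $\epsilon\in(0,1/2)$.*

*(a) Suppose $\nu^2\ge r$ and $N\ge C\nu^2(d+r\ell)\epsilon^{-2}\log(1/\epsilon)$. For every $\mathcal X\in\mathbb M(r,\ell)$, exhaustive search has loss at most $\epsilon r$ with probability at least $1-\epsilon$.*

*(b) In the Gaussian model, every estimator satisfies*
$$\mathbb E\|\check{\mathcal X}-\mathcal X\|_F^2\ge1-\frac{C\kappa^4N}{\nu^2d}-\frac1M .$$

### 5.2. Main Theorem

Define
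$$N_*=\sqrt{d_1d_2\,\ell/s}.$$

**Theorem 3.** *Consider the Gaussian model on any two dynamic graphs.*

*(a) Suppose $\ell\ge s$, which always holds for $\ell=T$. If $D\ge1$ and $\kappa^2\ge C_0D\log(2DM)$, every estimator of degree $D$ satisfies*
$$\mathbb E\|\check{\mathcal X}-\mathcal X\|_F^2\ge1-\frac{11D^2N}{\nu^2N_*}-\frac1M .$$

*(b) Suppose $\ell=T$ and $\epsilon\in(0,1/2)$. If $N\ge(\kappa/\epsilon)^C\nu^2(d+N_*)$, a randomized polynomial-time algorithm has loss at most $\epsilon$ with probability at least $1-\epsilon$.*

Take $D$ and $\kappa$ polylogarithmic and $\ell=T$. Theorems 2 and 3 then locate both thresholds for $N/\nu^2$, up to polylogarithmic factors:
$$\text{statistical: }\ d_1+d_2,\qquad\qquad\text{algorithmic and low-degree: }\ d_1+d_2+\sqrt{d_1d_2T/s}.$$

**Remark 1.** The dynamics enter through one number, the similarity scale of the *slower* graph. If either graph is static, then $N_*\le d$ and there is no gap.

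**Remark 2.** Part (b) can need far fewer samples than Theorem 1. Its algorithm starts from the most persistent directions of the slower graph, even when they carry a vanishing share of the signal.

For layered graphs the bounds match at every core memory.

**Corollary 1.** *Suppose both graphs are layered with width $s_0$, all smooth spaces have dimension $k$, and the layers are nearly orthogonal in the sense that $s=O(s_0)$. Consider the Gaussian model with any $\ell$, and with polylogarithmic $D,\kappa$ as in Theorem 3(a). Up to polylogarithmic factors, the statistical threshold for $N/\nu^2$ is $kT$, while Algorithm 1 and the lower bound for degree-$D$ estimators meet at*
$$kT\sqrt{1+\ell/s_0}.$$

### 5.3. Hardness for All Efficient Algorithms

In noisy 3-XOR, $x,x',x''\in\{\pm1\}^T$ are uniform. A sample is a uniform triple $(i,j,u)$ with label $x_ix'_jx''_u$, flipped with probability $1/4$. The *noisy 3-XOR hypothesis* states that for every $c>0$, no randomized polynomial-time test distinguishes $T^{3/2-c}$ such samples from samples with fair random labels, with advantage $1/2$ for all large $T$. See Barak and Moitra (2016) and Foster and Risteski (2019) for hypotheses of this kind in TC.

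**Theorem 4.** *Let $m=n=T$. In snapshot $t$ of both graphs, let vertex $t$ be isolated and let the other vertices form a clique. Use the Laplacian kernels as smooth spaces. Under the noisy 3-XOR hypothesis, for every $c>0$, no polynomial-time algorithm achieves loss at most $1/(C\log T)$ with probability $2/3$ throughout $\mathbb M(1,T)$ from $T^{3/2-c}$ observations (2) with $\nu=1$.*

At this accuracy, and up to polylogarithmic factors, Algorithm 1 needs $T^{3/2}$ observations and exhaustive search needs $T$.

## 6. Examples

Consider an idealized version of the community experiments of Wang et al. Each of $K$ layers is an independent uniform partition into $k+1$ equal cliques, with $kK\le\min(m,n)$.

For centered features, the smooth space is the mean-zero part of the Laplacian kernel. Its projector has mean $\frac k{m-1}(I-\mathbf 1\mathbf 1^\top/m)$, so
$$\mathbb Es_1=s_0\Big(1+\frac{(K-1)k}{m-1}\Big)\le2s_0 .$$
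The same bound holds for $s_2$, and $s_i\ge s_0$. Hence $s\asymp s_0$ with probability $0.99$. For uncentered features, the constant vector is smooth at all times and adds $T^2$ to $d_is_i$.

In the Gaussian model with a free core, the thresholds for $N/\nu^2$ are as follows, up to polylogarithmic factors.

| Graphs | $s$ | Statistical | Algorithmic and low-degree |
|---|---|---|---|
| One static, one layered | $T$ | $kT$ | $kT$ |
| Both layered, centered | $\asymp T/K$ | $kT$ | $kT\sqrt K$ |
| Both layered, uncentered | $\asymp T/K+T/k$ | $kT$ | $kT\sqrt{\min(K,k)}$ |

The worst-case class for uncentered features contains the centered instances, so the last row is an average-case saving.

## 7. Conclusion

In the rank-one Gaussian model with a free core, graph dynamics leave the statistical threshold unchanged. Their computational price, measured by matching algorithmic and low-degree bounds, is set by the intrinsic similarity scale for every pair of graphs. Three problems remain open: approximate smoothness, a formula for every graph at intermediate core memory, and the optimal dependence on $\epsilon$.

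---

## Supplementary Material: Proofs

### S1. Estimation Lemmas and Proof of Theorem 1

Call $\mathcal Z$ a *$\nu$-probe* of $\mathcal X$ if $\mathbb E\mathcal Z=\mathcal X$ and $\mathbb E\langle\mathcal Z,\mathcal A\rangle^2\le\nu^2\|\mathcal A\|_F^2$ for all $\mathcal A$. By (2), each observation gives a $\nu$-probe. Probes can be transposed. Multiplying one by a fixed tensor $\mathcal B$ gives a $\nu\|\mathcal B\|$-probe of the product.

Applying (1) to each pair of columns of $U$ and $V$ gives
$$\mathbb E\|U^\top\mathbf ZV\|_F^2\le\nu^2\operatorname{avg}\|U_\omega\|_F^2\|V_\omega\|_F^2\le\nu^2\min\{[U]^2\|V\|_F^2,\ \|U\|_F^2[V]^2\}. \tag{5}$$
If $\mathcal Y$ is the mean of $N_0$ i.i.d. probes, then (5) holds for $\mathbf Y-\mathbf X$ with $\eta=\nu^2/N_0$ in place of $\nu^2$.

Fix a failure probability $\alpha$ and put $L=\log(4M/\alpha)$. The first lemma is Minsker's argument, kept in the semidefinite order.

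**Lemma 1.** *Let $Q_1,\dots,Q_{N_1}$ be i.i.d. copies of a symmetric matrix $Q$ of order at most $2M$ with finite second moments. With probability at least $1-\alpha$,*
$$\pm\big(\operatorname{rm}_\theta(Q_1,\dots,Q_{N_1})-\mathbb EQ\big)\preceq\frac\theta2\,\mathbb EQ^2+\frac L{N_1\theta}I .$$

*Proof.* We have $e^{\pm\psi(x)}\le1\pm x+x^2/2$. Operator monotonicity of the logarithm gives
$$\log\mathbb Ee^{\pm\psi(\theta Q)}\preceq A_\pm:=\pm\theta\,\mathbb EQ+\tfrac{\theta^2}2\mathbb EQ^2 .$$
For fixed symmetric $H$ and random symmetric $Y$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$ (Tropp 2012). Iterating,
$$\mathbb E\operatorname{tr}\exp\Big(\pm\sum_l\psi(\theta Q_l)-N_1A_\pm\Big)\le2M .$$
By Markov's inequality, each exponent has an eigenvalue above $L$ with probability at most $\alpha/2$. ∎

**Lemma 2 (Gram estimation).** *Let $\|\mathcal X\|\le1$ and $\delta\in(0,1)$. Let $\Pi,\Gamma$ be slice-wise projectors of ranks $p,c$. From $C\nu^2(p+\sqrt{pc})L/\delta^2$ probes, the Gram sub-problem returns $\check Q=\Pi\check Q\Pi$ such that, with probability at least $1-\alpha$,*
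$$\big|\operatorname{tr}V^\top(\check Q-\mathbf X\Gamma\mathbf X^\top)V\big|\le\delta[V]^2\quad\text{whenever }\Pi V=V .$$

*Proof.* Use batches of size $\lceil\nu^2(p+\sqrt{pc})\rceil$. Put $F=\Pi\mathbf Y\Gamma\mathbf Y'^\top\Pi$ and $Q=(F+F^\top)/2$. Then $\mathbb EQ=\Pi\mathbf X\Gamma\mathbf X^\top\Pi$.

Fix $V=\Pi V$ with $[V]=1$, so that $\|V\|_F\le1$. Let $U=\Gamma\mathbf Y'^\top V$. By (5),
$$\mathbb E\|U\|_F^2\le1+\eta c,\qquad\mathbb E\|\Pi\mathbf XU\|_F^2\le1+\eta\|\Gamma\mathbf X^\top\Pi\|_F^2\le1+\eta p .$$
Conditioning on $U$ and using $[\Pi]^2=p$,
$$\mathbb E\|FV\|_F^2\le\mathbb E\|\Pi\mathbf XU\|_F^2+\eta p\,\mathbb E\|U\|_F^2\le1+2\eta p+\eta^2pc\le4 .$$
Since $F^\top$ has the law of $F$, we get $\operatorname{tr}V^\top(\mathbb EQ^2)V\le4$. Apply Lemma 1 with $\theta=\delta/4$ and $N_1=\lceil8L/\delta^2\rceil$. Its event does not depend on $V$. Finally, $\psi(0)=0$ gives $\check Q=\Pi\check Q\Pi$. ∎

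**Lemma 3 (filtering).** *Let $\mathcal X=\mathcal W*\mathcal G^\top$, where the factors have $r$ lateral slices and spectral norm at most one. Suppose $\Pi_1W=W$ and $\Gamma G=G$, for a slice-wise projector $\Gamma$ of rank $c$. Run Step 2 of Algorithm 1 for $J=\lceil1/\epsilon\rceil$ rounds with $\delta=\epsilon^2$, using $C\nu^2(d_1+\sqrt{d_1c})L/\epsilon^5$ probes. With probability at least $1-J\alpha$,*
$$0\preceq\mathcal E_\omega\preceq I,\qquad\operatorname{tr}(I-\mathcal E_\omega)\le Jr,\qquad\langle\mathcal X,\mathcal E*\mathcal X\rangle\le2\epsilon r .$$

*Proof.* At each frequency the update is $E\mapsto E-EPE$, with $0\preceq P\preceq I$ and $\operatorname{tr}P\le r$. If $0\preceq E\preceq I$, then $0\preceq EPE\preceq E$ and $\operatorname{tr}EPE\le r$. This proves the first two claims.

Let $\phi=\langle\mathcal X,\mathcal E*\mathcal X\rangle/r$. By (1),
$$r\phi=\operatorname{tr}(W^\top\mathbf E\mathbf X\Gamma G)\le\sqrt r\,\|\Gamma\mathbf X^\top\mathbf EW\|_F .$$
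The matrix $W$ is feasible in (3). By Lemma 2, one round therefore lowers $r\phi$ by
$$\|\mathbf X^\top\mathbf EV\|_F^2\ge\|\Gamma\mathbf X^\top\mathbf EV\|_F^2\ge\|\Gamma\mathbf X^\top\mathbf EW\|_F^2-2r\epsilon^2\ge r(\phi^2-2\epsilon^2).$$
The sequence $\phi_j$ is nonincreasing. If $\phi_J>2\epsilon$, every round has $\phi_{j+1}\le\phi_j-\phi_j^2/2$, so $1/\phi_j$ grows by at least $1/2$ per round. Then $\phi_J\le2/J\le2\epsilon$, a contradiction. ∎

**Lemma 4 (regression).** *Let $\mathcal X=\mathcal F*\mathcal H^\top$, with $\Pi_2H=H$ and $\|\mathcal F\|_F\|\mathcal H\|_F\le\varrho$. Let $0\preceq\mathcal R_\omega\preceq I$ and $\operatorname{tr}\mathcal R_\omega\le q$ for all $\omega$. From $N$ probes, with probability at least $1-\alpha$, the solution of (4) satisfies*
$$\|\check{\mathcal X}-\mathcal X\|_F^2\le\|\mathcal X-\mathcal R*\mathcal X\|_F^2+6\varrho\nu\sqrt{(d_2+qT)L/N}.$$

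*Proof.* We have $[\Pi_2]^2=d_2$ and $[\mathbf R]^2=T[\mathcal R]^2\le qT$. By (5), the square of the dilation of $\mathbf R\mathbf Z\Pi_2$ has mean at most $vI$, where $v=\nu^2(d_2+qT)$. Lemma 1 with $\theta=\sqrt{2L/(Nv)}$ gives
$$\|\check F-\mathbf R\mathbf X\Pi_2\|\le\sqrt{2vL/N}.$$
On the feasible set, the objective is therefore within $2\varrho\sqrt{2vL/N}$ of $\|\mathcal T(\Lambda)-\mathcal X\|_F^2-\|\mathcal X\|_F^2$. The point $\Lambda=FH^\top$ is feasible, and $\mathcal T(FH^\top)=\mathcal R*\mathcal X$ by (1). ∎

**Proof of Theorem 1.** Put $\mathcal G=\mathcal H*\mathcal S^\top$. Then $\mathcal G^{(t)}=\sum_{\tau<\ell}\mathcal H^{(t+\tau)}(\mathcal S^{(\tau)})^\top$, so $\Gamma G=G$, and $\Gamma$ has rank $d_2(\ell)$. Take $\alpha=\epsilon^2/3$. Lemma 3 gives
$$\|\mathcal E*\mathcal X\|_F^2\le\langle\mathcal X,\mathcal E*\mathcal X\rangle\le2\epsilon r .$$
Lemma 4, with $\mathcal F=\mathcal W*\mathcal S$ and $q=Jr$, adds at most $\epsilon r$. The transposed case is symmetric. ∎

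### S2. Gaussian Facts and Proof of Theorem 2

Let $Q$ be a nonnegative quadratic form in a centered Gaussian vector, with $\mathbb EQ=1$. Diagonalizing gives $\mathbb Ee^{Q/4}\le\sqrt2$ and $\mathbb Ee^{-tQ}\le(1+2t)^{-1/2}$ for $t>0$. Hence
$$\mathbb P(Q>x^2)\le\sqrt2e^{-x^2/4},\qquad\mathbb P(Q<x^2)\le2x. \tag{6}$$
For a cubic polynomial $X$ in Gaussians and $q\ge2$, hypercontractivity gives $\|X\|_{L^q}\le(q-1)^{3/2}\|X\|_{L^2}$ (Janson 1997).

Apply (6) to the Fourier slices of the three factors, and hypercontractivity with $q=\kappa^2$ to the entries. This gives
$$\mathbb P(\Omega^c)\le3\sqrt2Te^{-\kappa^2/4}+M3^{-\kappa^2}\le\gamma_0:=e^{-\kappa^2/8}.$$
By Cauchy–Schwarz, any random variable $Y$ satisfies
$$|\mathbb E[Y\mid\Omega]-\mathbb EY|\le\sqrt{2\gamma_0}\,\|Y\|_{L^2}. \tag{7}$$
The variable $\|\mathcal X\|_F^2$ has $L^2$ norm at most $27$. So after conditioning, $\mathbb E\|\mathcal X\|_F^2$ is within $1/(2M)$ of one.

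**Proof of Theorem 2(a).** Take $\epsilon$-nets of the three factor sets in spectral norm. Their products form a set $\mathcal N\subseteq\mathbb M(r,\ell)$ with $\log|\mathcal N|\le r(d+r\ell)\log(3/\epsilon)$. Some member is within $3\epsilon\sqrt r$ of $\mathcal X$ in Frobenius norm.

For $\mathcal A\in\mathcal N$, the variable $\langle\mathcal Z,\mathcal A\rangle$ has variance at most $\nu^2r$. Take the median of its means over $C\log(|\mathcal N|/\epsilon)$ batches. With probability at least $1-\epsilon$, this estimates every $\langle\mathcal X,\mathcal A\rangle$ to within $\epsilon r$. The minimizer of the estimated value of $\|\mathcal A\|_F^2-2\langle\mathcal X,\mathcal A\rangle$ then has loss at most $9\epsilon^2r+4\epsilon r$. Rescale $\epsilon$. ∎

**Proof of Theorem 2(b).** Assume $d_1\ge d_2$; the other case is symmetric. Reveal $\mathcal S$ and $\mathcal H$ to the estimator, and let $\bar W$ be the posterior mean of $W$. The risk is at least $\mathbb E\|\mathcal X\|_F^2-\kappa^4\mathbb E\|\bar W\|^2$.

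The variational formula for relative entropy, applied to linear functions, gives
$$\|\bar W\|^2\le\frac2{d_1}\operatorname{KL}\big(\text{posterior}\,\|\,N(0,\Pi_1/d_1)\big).$$
By the chain rule, the mean of this divergence is at most $I(W;\text{data}\mid\mathcal S,\mathcal H)+\log(1/\mathbb P(\Omega))$. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. So the mutual information is at most $N\,\mathbb E\|\mathcal X\|_F^2/\nu^2\le2N/\nu^2$. The other term is at most $2\gamma_0$, and $4\kappa^4\gamma_0\le1/(2M)$ for large $C_0$. ∎

### S3. Proof of Theorem 3(a)

Put $\lambda=4N/(3\nu^2)$. We may assume $D^2\lambda\le N_*/2$, since otherwise the claim is trivial. Let $\mathcal K_j$ be the array of joint cumulants of order $j$ of the entries of $\mathcal X$. Let $\mathcal K_j^0$ be the same array before conditioning on $\Omega$.

**Step 1: reduction to cumulants.** This step follows Schramm and Wein (2022). Fix the positions and put $x_l=\sqrt M\mathcal X_{a_l}$. Since $y_l^2=\nu^2$, any polynomial $P(y)$ may be taken multilinear. Then
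$$P(y)=\sum_{|I|\le D}\partial_IP(x)\prod_{l\in I}(y_l-x_l).$$
Given $\mathcal X$, the factors $y_l-x_l$ are independent and centered, with variance at least $3\nu^2/4$. Jensen's inequality gives
$$\mathbb EP(y)^2\ge\sum_I(3\nu^2/4)^{|I|}\big(\mathbb E\,\partial_IP(x)\big)^2 .$$
For a target position $a$, the moment–cumulant recursion, applied to each monomial, gives
$$\mathbb E[\mathcal X_aP(y)]=\mathbb E[\mathcal X_aP(x)]=\sum_I\operatorname{cum}\big(\mathcal X_a,(x_l)_{l\in I}\big)\,\mathbb E\,\partial_IP(x).$$
Completing the square,
$$\mathbb E(P(y)-\mathcal X_a)^2\ge\mathbb E\mathcal X_a^2-\sum_{|I|\le D}\Big(\frac4{3\nu^2}\Big)^{|I|}\operatorname{cum}\big(\mathcal X_a,(x_l)_{l\in I}\big)^2 .$$
Sum over $a$ and average over the i.i.d. positions. Using $\binom Nj\le N^j/j!$,
$$\mathbb E\|\check{\mathcal X}-\mathcal X\|_F^2\ge\mathbb E\|\mathcal X\|_F^2-\sum_{j=0}^D\frac{\lambda^j}{j!}\|\mathcal K_{j+1}\|_F^2. \tag{8}$$

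**Step 2: the similarity scale controls every cumulant.** By symmetry, $\mathcal K_j^0=0$ for odd $j$. We claim that
$$\|\mathcal K^0_{2p}\|_F^2\le\big((2p-1)!!\big)^6\,s\,N_*^{-2p}. \tag{9}$$
Each entry has the form
$$\mathcal X_{ijt}=\sum_{u+\tau-v=t}\mathcal W^{(u)}_i\mathcal S^{(\tau)}\mathcal H^{(v)}_j .$$
The joint cumulant of products of centered Gaussians is the sum, over connected pairings, of the products of covariances (Peccati and Taqqu 2011). Here a pairing consists of three perfect matchings of the $2p$ entries, one for each of $\mathcal W,\mathcal H,\mathcal S$. Their union is a connected cubic multigraph $G$. Thus $\mathcal K^0_{2p}=\sum_G\mathcal K_G$, with at most $((2p-1)!!)^3$ terms.

Slices at different times are independent, so each edge $e$ carries a single time label $u_e$. The edge weights are:

- $\Pi_{1,u_e}(i,i')/d_1$ for a $\mathcal W$-edge joining entries in rows $i,i'$;
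- $\Pi_{2,u_e}(j,j')/d_2$ for an $\mathcal H$-edge joining entries in columns $j,j'$;
- $\mathbf 1\{0\le u_e<\ell\}/\ell$ for an $\mathcal S$-edge.

An entry of $\mathcal K_G$ sums the product of these weights over all labelings that satisfy $u+\tau-v=t$ at every vertex.

Now square $\mathcal K_G$ and sum over all indices. This produces two labelings, $(u_e)$ and $(u_e+\Delta_e)$. They give the same time at each vertex exactly when the three edges there satisfy
$$\Delta_{\mathcal W}+\Delta_{\mathcal S}-\Delta_{\mathcal H}=0. \tag{10}$$
For fixed $(\Delta_e)$, the sums over $u_e$ and over the row and column indices factor across edges. A $\mathcal W$-edge contributes $\rho_1(\Delta_e)/d_1$ and an $\mathcal H$-edge contributes $\rho_2(\Delta_e)/d_2$. An $\mathcal S$-edge contributes a number in $[0,1/\ell]$. Hence
$$\|\mathcal K_G\|_F^2\le(d_1d_2\ell)^{-p}\sum_{\Delta\text{ satisfying (10)}}\ \prod_{\mathcal W\text{-edges}}\rho_1(\Delta_e)\prod_{\mathcal H\text{-edges}}\rho_2(\Delta_e).$$
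Extend the $\mathcal S$-matching to a spanning tree of $G$. Exactly $3p-(2p-1)=p+1$ edges lie outside the tree, and each is a $\mathcal W$-edge or an $\mathcal H$-edge. Their differences determine all the others, by applying (10) at a leaf and removing that leaf repeatedly.

Bound $\rho_i\le1$ on the tree, and sum freely over each remaining edge. The sum is at most $s^{p+1}$. So $\|\mathcal K_G\|_F^2\le sN_*^{-2p}$, and the triangle inequality gives (9).

For odd $j\le D$ we have $(j!!)^2\le(j+1)!$ and $j!!\le j^{(j-1)/2}$. Hence $(j!!)^6/j!\le2D^{2j}$. Also $N_*\ge T\ge s$, because $\ell\ge s$ and $d_i\ge T$. Therefore
$$\sum_{j=0}^D\frac{\lambda^j}{j!}\|\mathcal K^0_{j+1}\|_F^2\le\frac{2s}{N_*}\sum_{j\ge1}\Big(\frac{D^2\lambda}{N_*}\Big)^j\le\frac{4D^2\lambda}{N_*}. \tag{11}$$

**Step 3: the conditioning.** Put $R=(2j)^{3/2}\sqrt M$. By Hölder's inequality and hypercontractivity, a product of $i\le j$ entries of $\sqrt M\mathcal X$ has $L^2$ norm at most $R^i$. By (7), conditioning changes its mean by at most $\sqrt{2\gamma_0}R^i$.

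A cumulant of order $j$ is a sum over set partitions $\pi$ of products of moments, with coefficients $\pm(|\pi|-1)!$. Since $\sum_\pi|\pi|!\le j^j$, it changes by at most $j^j(2R)^j\sqrt{2\gamma_0}$. Thus
$$\|\mathcal K_j-\mathcal K_j^0\|_F^2\le(Cj^5M)^j\gamma_0 .$$
Because $\lambda\le N_*\le M^{3/2}$,
$$2\sum_{j\le D}\lambda^j\|\mathcal K_{j+1}-\mathcal K_{j+1}^0\|_F^2\le(2DM)^{CD}e^{-\kappa^2/8}\le\frac1{2M}$$
for large $C_0$. Combining this with (8) and (11), the risk is at least $1-8D^2\lambda/N_*-1/M$. ∎

### S4. Proof of Theorem 3(b)

The model is symmetric under transposition, so assume $s=s_2$. Put $h=C\kappa^2/\epsilon$ with $C$ large, and use $\alpha=e^{-h}$ in every lemma. Then $L\le2h$ and $1+\log n\le h$.

We obtain loss $O(1/h)$ with probability $1-O(1/h)$ from $h^{O(1)}\nu^2(d+N_*)$ observations, which proves the theorem. Each parameter $\gamma,\delta,\zeta_i$ below is at least $h^{-O(1)}$.

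**Persistent directions.** Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $d_2^{-1}\sum_t\Pi_{2,t}$. Before conditioning, this matrix equals $\mathbb E\mathcal H_\omega\mathcal H_\omega^*$ for every $\omega$. We have $\sum_jp_j^2=s/d_2$ and $p_1\le T/d_2$.

Choose $b$ to maximize $(p_1+\dots+p_b)^2/b$. Put $f=p_1+\dots+p_b$, and let $B$ project onto the top $b$ eigenvectors. Then $p_j^2\le f^2/(bj)$ for every $j$, so $s/d_2\le hf^2/b$. Together with $f/b\le T/d_2$, this gives
$$\frac{\sqrt{d_1bT}}f\le hN_*,\qquad\frac{d_1d_2}f\le hN_*^2. \tag{12}$$

Let $\mathcal X_0$ have slices $f^{-1/2}\mathcal X^{(t)}B$. Each observation gives a $(\nu/\sqrt f)$-probe of it. Write
$$\mathcal X_\omega=w_\omega g_\omega^*,\qquad(\mathcal X_0)_\omega=w_\omega u_\omega^*,$$
where $w_\omega=\mathcal W_\omega$, $g_\omega=(\mathcal H*\mathcal S^\top)_\omega$ and $u_\omega=f^{-1/2}Bg_\omega$.

Put $\gamma=h^{-5}$, $\zeta_1=(\gamma/h)^2$ and $\zeta_2=(\gamma\zeta_1^6/h^7)^2$. Each of $\|w_\omega\|^2,\|g_\omega\|^2,\|u_\omega\|^2$ is a product of at most two Gaussian quadratic forms of mean one. By (6) and Markov's inequality, the following hold with probability $1-O(1/h)$, also after conditioning on $\Omega$:

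- All three norms are at most $h$ at every frequency.
- For $\zeta\in\{\zeta_1,\zeta_2\}$, the fraction of frequencies at which one of the norms is below $\zeta$ is at most $h\sqrt\zeta$.

Fix such factors. We say *typically* for "at all but an $O(\gamma)$ fraction of the frequencies". Thus all three norms are typically at least $\zeta_1$.

It suffices to find a filter $\mathcal R$ as in Lemma 4, with $q=h^{O(1)}$, that leaves squared residual $O(1/h)$ on $\mathcal X$ or on $\mathcal X^\top$. Lemma 4 with $\varrho=h^2$ then finishes the proof, using $h^{O(1)}\nu^2d$ more observations.

**Case 1: $d_1\le bT$.** Apply Lemma 3 to $h^{-2}\mathcal X_0$, with $\Gamma=I_T\otimes B$ and accuracy $\zeta_1^2h^{-7}$. By (12), this costs $h^{O(1)}\nu^2N_*$ observations. It gives
$$\operatorname{avg}\|u_\omega\|^2\,w_\omega^*\mathcal E_\omega w_\omega\le2\zeta_1^2h^{-3}.$$
Separating the frequencies with $\|u_\omega\|<\zeta_1$,
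$$\|\mathcal E*\mathcal X\|_F^2\le h^2\operatorname{avg}w_\omega^*\mathcal E_\omega w_\omega\le2/h+h^4\gamma=3/h .$$
Take $\mathcal R=\mathcal I-\mathcal E$.

**Case 2: $d_1>bT$.** Now $\mathcal X_0$ may be too noisy to reveal the directions $w_\omega$. We construct a vector that is weakly correlated with them, and use it to learn the directions $g_\omega$.

Call $V$ *admissible* if $(I_T\otimes B)V=V$ and $[V]\le1$. Put
$$A=\mathbf X_0^\top\Pi_1\mathbf X_0,\qquad\zeta_3=\frac{\zeta_2\zeta_1^3}4,\qquad\zeta_4=\frac{\zeta_1\zeta_3}{8h^2},\qquad\delta=\frac{\gamma\zeta_1\zeta_3}h .$$

*Step 1: estimate $A$.* Apply Lemma 2 to $h^{-2}\mathcal X_0^\top$, with projectors $(I_T\otimes B,\Pi_1)$ and accuracy $\delta h^{-4}$, and rescale. By (12), this costs $h^{O(1)}\nu^2N_*$ observations. It gives $\check A$ with $|v^\top(\check A-A)v|\le\delta[v]^2$ on the range of $I_T\otimes B$.

Polarization gives $v'^\top(\check A-A)v\le2\delta$ for admissible vectors $v,v'$. Take $v'$ to be $(\check A-A)v$, normalized at each frequency. Then
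$$\operatorname{avg}\|((\check A-A)v)_\omega\|\le2\delta\quad\text{for every admissible vector }v. \tag{13}$$
This and all later frequency-wise operations preserve conjugate symmetry, so they produce real tensors.

*Step 2: a good admissible vector exists.* Let $v^\circ_\omega=\zeta_2u_\omega/\|u_\omega\|^2$ when $\|u_\omega\|\ge\zeta_2$, and zero otherwise. This vector is admissible. We have $\mathbf X_0v^\circ=\zeta_2(W-e)$, where $e$ is the part of $W$ at the omitted frequencies, so $\|e\|^2\le h^3\sqrt{\zeta_2}$. Since $\Pi_1W=W$,
$$Av^\circ=\zeta_2\big(\mathbf X_0^\top W-\mathbf X_0^\top\Pi_1e\big).$$
The first term in parentheses has slices $\|w_\omega\|^2u_\omega$, typically of norm at least $\zeta_1^3$. The second has squared norm at most $h^7\sqrt{\zeta_2}=\gamma\zeta_1^6$. By Markov's inequality, typically $\|(Av^\circ)_\omega\|\ge2\zeta_3$. By (13), typically $\|(\check Av^\circ)_\omega\|\ge\zeta_3$.

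*Step 3: compute such a vector.* Over admissible matrices $V$, maximize
$$\operatorname{avg}\min\{\zeta_3^2,\ \|(\check AV)_\omega\|_F^2\}.$$
This is a semidefinite program in $VV^\top$. By Step 2 its value is at least $(1-O(\gamma))\zeta_3^2$. So the maximizer typically has $\|(\check AV)_\omega\|_F\ge\zeta_3/2$.

Let $v=V\xi/h$, with $\xi$ a standard Gaussian vector. By (6) and Markov's inequality, with probability $1-O(1/h)$, the vector $v$ is admissible and typically $\|(\check Av)_\omega\|\ge\zeta_1\zeta_3/(2h)$. By (13), typically $\|(Av)_\omega\|\ge\zeta_1\zeta_3/(4h)$.

Put $z^\circ=\Pi_1\mathbf X_0v$. Then $(Av)_\omega=u_\omega w_\omega^*z^\circ_\omega$, so typically $|w_\omega^*z^\circ_\omega|\ge2\zeta_4$.

*Step 4: a weak estimate on the row side.* Let $\mathcal Y_0$ be the mean of $N_0$ fresh probes of $\mathcal X_0$, where $N_0=\lceil h^C\nu^2(d+N_*)\rceil$ with $C$ large. Put $\eta=\nu^2/(fN_0)$ and $z=\Pi_1\mathbf Y_0v$. By (5),
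$$\mathbb E\|z\|^2\le\beta:=h^4+\eta d_1,\qquad\mathbb E\|\mathbf W^\top(z-z^\circ)\|^2\le\eta\|\mathbf W\|_F^2\le\eta Th^2 .$$
By (12), $\eta T\le\eta\sqrt{d_1bT}\le h\nu^2N_*/N_0\le\gamma\zeta_4^2/h^3$. So with probability at least $1-2/h$,
$$\|z\|^2\le h\beta,\qquad\|\mathbf W^\top(z-z^\circ)\|^2\le\gamma\zeta_4^2 .$$
It follows that $\|\mathbf W^\top z\|\le2h^3$ and that typically $|w_\omega^*z_\omega|\ge\zeta_4$.

Set $z_\omega$ to zero wherever $\|z_\omega\|^2>h\beta/\gamma$. This affects at most a $\gamma$ fraction of the frequencies, so both conclusions persist.

*Step 5: a strong estimate on the column side.* Let $\mathcal X_1\in\mathbb R^{1\times n\times T}$ have Fourier slices
$$z_\omega^*\mathcal X_\omega=(z_\omega^*w_\omega)g_\omega^* .$$
These typically have norm at least $\zeta_1\zeta_4$. We have $\mathcal X_1=\mathcal F*\mathcal H^\top$ with $\|\mathcal F\|_F\|\mathcal H\|_F\le2h^3\kappa^2\le2h^4$. Each fresh observation gives a $\nu\sqrt{h\beta/\gamma}$-probe of $\mathcal X_1$.

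Apply Lemma 4 with the $1\times1\times T$ identity filter and $N_0$ probes. Its loss is at most $h^{O(1)}\sqrt{\nu^2\beta d_2/N_0}$, with an exponent that does not depend on $N_0$. By (12),
$$\frac{\nu^2\beta d_2}{N_0}\le\frac{h^4\nu^2d_2}{N_0}+h\Big(\frac{\nu^2N_*}{N_0}\Big)^2 .$$
For a large enough exponent in $N_0$, we therefore have $\|\check{\mathcal X}_1-\mathcal X_1\|_F^2\le(\gamma\zeta_1\zeta_4)^2$. So the squared error of a slice is typically at most $\gamma\|(\mathcal X_1)_\omega\|^2$.

Let $\mathcal R_\omega$ project onto the span of $(\check{\mathcal X}_1)_\omega^*$. Typically $\|(I-\mathcal R_\omega)g_\omega\|^2\le\gamma\|g_\omega\|^2$. Hence
$$\|\mathcal X^\top-\mathcal R*\mathcal X^\top\|_F^2=O(h^4\gamma)=O(1/h),$$
which is the required filter. ∎

### S5. Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** A window of length $\ell$ meets at most $\ell/s_0+2$ layers, so $d_i(\ell)\le kT(\ell/s_0+2)$. For the upper bounds, apply Theorems 1 and 2(a) to $\mathcal X/\kappa^3$ with accuracy $\epsilon/\kappa^6$. The statistical lower bound is Theorem 2(b). The low-degree bound is Theorem 3(a) when $\ell\ge s$. When $\ell<s=O(s_0)$, it follows from Theorem 2(b). ∎

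**Proof of Theorem 4.** The coordinate vector $e_t$ lies in the Laplacian kernel of snapshot $t$. Put $\kappa^2=C'\log T$ for a large constant $C'$, and set
$$\mathcal W^{(t)}=\frac{x_te_t}{\sqrt T},\qquad\mathcal H^{(t)}=\frac{x'_te_t}{\sqrt T},\qquad\mathcal S^{(t)}=\frac{x''_t}{\kappa\sqrt T}.$$
Then $\|\mathcal W\|=\|\mathcal H\|=1$. Hoeffding's inequality gives $\|\mathcal S\|\le1$ with probability $1-o(1)$. On that event $\mathcal X\in\mathbb M(1,T)$, and
$$\sqrt M\,\mathcal X_{ijt}=x_ix'_jx''_{t-i+j}/\kappa .$$
Map an XOR sample on $(i,j,u)$ to the position $(i,j,u+i-j)$, with $y$ equal to $2/\kappa$ times its label. For large $T$, this satisfies (2) with $\nu=1$.

Suppose an algorithm reaches loss $1/(2\kappa^2)$ with probability $2/3$. Clip the entries of $\kappa\sqrt M\check{\mathcal X}$ to $[-1,1]$. On success, the result has mean squared distance at most $1/2$ from the planted signs. Its mean product with those signs is therefore at least $1/4$, and its mean product with a fresh label is at least $1/8$.

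For fair labels, the latter mean is zero. Thresholding the empirical mean over $T$ fresh samples at $1/16$ distinguishes the two cases with advantage $2/3-o(1)$. This uses $T^{3/2-c}+T$ samples and contradicts the hypothesis. ∎
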